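# The Exact Power of Tests for Partial Common Principal Components in High Dimension

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine how well one can test whether $n$ covariance matrices share an eigenvector. The number $n$ is fixed, the dimension is proportional to the sample sizes (with limiting ratios other than one), and the individual-specific eigenvectors are uniformly random. The spectra are bounded away from zero and infinity and have arbitrary limits. The shared eigenvector may have any rank in any matrix. Each subject contributes an explicit information $I_i\in(0,1]$. For Gaussian data with $\sum_iI_i<1$, we prove that the log-likelihood ratio of one shared eigenvector against none is asymptotically normal with variance

$$\sigma^2=\frac12\log\frac{\prod_i(1-I_i)}{1-\sum_iI_i}.$$

This gives the largest power that any test can have. A rotation test, which uses the hypothesized common eigenvalues but not the other eigenvalues, comes arbitrarily close to this power, and to power one when $\sum_iI_i\ge1$. Its level holds in finite samples, and its limiting power is unchanged for independent non-Gaussian scores with four moments. Finally, when each limiting spectrum has at least three support points, a sequential procedure that needs only bounds on the eigenvalues asymptotically controls overestimation of the number of shared eigenvectors. It counts all those above the threshold with arbitrarily high probability.

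**Key words:** Contiguity; Partial common principal components; Power envelope; Random matrices; Sequential testing.

## 1. Introduction

In partial common principal component analysis, several covariance matrices have $k$ eigenvectors in common and are otherwise unrelated (Flury, 1987). An analysis must first decide whether any common principal component (CPC) exists, and how many there are. The tests of Flury (1987) and Schott (1999) keep the dimension $p$ fixed and use an ordering of the components.

Wang et al. (2021) observed that a CPC need not have a large eigenvalue, or the same rank in different subjects. They proposed a sequential test for $k$, calibrated under a Gaussian model with uniformly random individual-specific eigenvectors. Their theory does not treat its power. They left open both a robust and efficient way to find $k$ and the case of large $p$.

Most high-dimensional work on shared structure concerns spiked or low-rank models (Agterberg, 2026; Yoon et al., 2026). Sharp thresholds are known for a spike shared across views with white noise (Baharav et al., 2025; Yang et al., 2026). Tsukuda and Matsuura (2021) test a different null hypothesis, that two matrices share all their eigenvectors.

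Exact power envelopes are known for white noise and the related classical ensembles, whose likelihoods have contour integral representations (Onatski et al., 2013; Johnstone and Onatski, 2020). Less is known for a general spectrum. Dobriban (2017) found the best linear spectral statistic for one sample. For rotationally invariant noise, Dudeja et al. (2024) proved optimality within a class of iterative estimators, and Chen et al. (2026) derived limits by the replica method. To our knowledge, no power envelope over all tests was available for a planted eigenvector with an arbitrary population spectrum.

In this paper, we obtain this envelope in the random-eigenvector model of Wang et al. (2021), and we construct tests that approach it. The result covers a common eigenvalue lying inside the spectrum of every subject.

The obstacle is that the likelihood contains an integral over the full orthogonal group, while a power calculation must be accurate to a factor $1+o(1)$. We do not evaluate this integral. Convexity shows that it is nearly invariant, on the exponential scale, under rotations among nearby sample eigenvectors. An exact sign symmetry and a delocalization bound then turn this coarse information into a sharp second-moment bound.

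Matching a second moment with cycle statistics is the small subgraph conditioning method (Janson, 1995), which Banerjee and Ma (2018) applied to spiked matrices. Truncated second moments were used for such models by Perry et al. (2018). The mean shift of our cycle statistics is the orthogonal analogue of a formula of Cébron and Gilliers (2022) for unitary matrices that fix a vector.

Section 2 gives the model, Section 3 the results, Section 4 examples, and Section 5 the limitations. All proofs are in the Supporting Information.

## 2. Model and assumptions

Subject $i\in\{1,\dots,n\}$ provides observations

$$y_{it}=(\Gamma,R_i)D_i^{1/2}z_{it}\in\mathbb R^p,\qquad t=1,\dots,T_i. \tag{1}$$

The matrix $D_i=\mathrm{diag}(\lambda_{i1},\dots,\lambda_{ip})$ is deterministic, and its entries are not ordered. The common eigenvectors $\Gamma=(\gamma_1,\dots,\gamma_k)$ form a uniformly random orthonormal frame. Given $\Gamma$, the $R_i$ are independent uniform orthonormal bases of its complement. The scores $z_{it}$ are independent of these matrices.

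Let $P_k$ be the law of the data, and let $S_i=T_i^{-1}\sum_ty_{it}y_{it}^\top$. We use the same $D_i$ under $P_k$ and $P_{k-1}$, so each subject separately has the same law under both. Our procedures are invariant under a common rotation and hence behave identically at every fixed $\Gamma$. Conversely, a bound on average power over $\Gamma$ bounds worst-case power.

**Assumption A (for all results):**

1. $n\ge2$ and $k$ are fixed, $p\to\infty$, and $p/T_i\to c_i\in(0,\infty)\setminus\{1\}$.
2. The entries of $D_i$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical law converges weakly to $H_i$.
3. The values $\lambda_{i1},\dots,\lambda_{ik}$ do not depend on $p$, and $H_i$ is not the point mass at one of them.
4. All score coordinates are independent draws from a fixed law with mean zero, variance one and finite fourth moment.

**Assumption B (for the bound on all tests):** The scores are Gaussian.

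Let $\mu_i$ be the limiting spectral law of $S_i$. The Stieltjes transform $m_i(z)$ of $(1-c_i)\delta_0+c_i\mu_i$ is the unique solution in the upper half-plane of

$$z=-\frac1m+c_i\int\frac{t\,dH_i(t)}{1+tm} \tag{2}$$

(Silverstein, 1995). Define a probability measure $\nu_{i,\lambda}$ by

$$\int\frac{d\nu_{i,\lambda}(x)}{x-z}=-\frac1{z\{1+\lambda m_i(z)\}}. \tag{3}$$

It describes how a population eigenvector with eigenvalue $\lambda$ spreads over the sample eigenvectors (Ledoit and Péché, 2011). We write $\mu(g)=\int g\,d\mu$.

**Definition 1.** Let $\chi_i(\lambda)=\int(d\nu_{i,\lambda}/d\mu_i-1)^2d\mu_i$, with value $\infty$ if the density does not exist. The information of subject $i$ and the total information of component $j$ are

$$I_i(\lambda)=1-\frac1{1+\chi_i(\lambda)},\qquad \mathcal I_j=\sum_{i=1}^nI_i(\lambda_{ij}).$$

Assumption A implies $I_i(\lambda_{ij})>0$. If $I_i(\lambda)<1$, the density on $x>0$ is

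$$f_i(x)=\frac{c_i\lambda}{x\,|1+\lambda m_i(x)|^2}, \tag{4}$$

where $m_i(x)$ is the boundary value.

## 3. Testing

### 3.1 *The limit for all tests*

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $0<\alpha<1$.

**Theorem 1.** *Suppose Assumptions A and B hold, $k\ge1$ and $\mathcal I_k<1$. Put*

$$\sigma^2=\frac12\log\frac{\prod_i\{1-I_i(\lambda_{ik})\}}{1-\mathcal I_k}. \tag{5}$$

1. *If $k=1$, then under $P_0$,*
$$\log\frac{dP_1}{dP_0}\xrightarrow{d}N(-\sigma^2/2,\ \sigma^2).$$
2. *For every $k\ge1$, the laws $P_{k-1}$ and $P_k$ are mutually contiguous. Any test of $P_{k-1}$ with asymptotic level $\alpha$ has asymptotic power at most $\Phi(\sigma-z_\alpha)$ against $P_k$, even if it knows all the $D_i$.*

The labels of the components are arbitrary. Thus no estimator can consistently decide whether a component with total information below one is shared.

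### 3.2 *The common eigenvalues are specified*

Call $(i_1,\dots,i_r)\in\{1,\dots,n\}^r$ a *cycle* if neighbouring entries differ, including $i_r\ne i_1$. For a tuple of polynomials $g=(g_1,\dots,g_n)$, put $X_i=g_i(S_i)-p^{-1}\mathrm{tr}\{g_i(S_i)\}\mathrm{Id}$. For $r\ge2$ and $x\in\mathbb R^n$, define

$$V_r(g)=\sum_{\text{cycles}}\mathrm{tr}(X_{i_1}\cdots X_{i_r}),\qquad \tau_r(x)=\sum_{\text{cycles}}x_{i_1}\cdots x_{i_r}.$$

The *rotation distribution* of a statistic is its law, given the data, after the $S_i$ are conjugated by independent uniform orthogonal matrices. Let $e_r(g)$ be the mean of $V_r(g)$ under this distribution. For a profile $\ell\in[\lambda_-,\lambda_+]^n$, define vectors $v(g)$ and $\theta(g,\ell)$ by

$$v_i(g)=\mu_i(g_i^2)-\mu_i(g_i)^2,\qquad \theta_i(g,\ell)=\nu_{i,\ell_i}(g_i)-\mu_i(g_i).$$

The profile of component $j$ is $\lambda_{\cdot j}=(\lambda_{1j},\dots,\lambda_{nj})$.

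**Proposition 1.** *Under Assumption A and $P_k$, the variables $V_r(g)-e_r(g)$, $r\ge2$, converge jointly to independent normal variables with means $\sum_{j\le k}\tau_r\{\theta(g,\lambda_{\cdot j})\}$ and variances $2r\tau_r\{v(g)\}$. Their rotation distribution converges in probability to the same law with means zero. The conclusions also hold for polynomials of fixed degree whose coefficients depend on the sample eigenvalues and converge in probability to those of $g$.*

Let $\hat\mu_i$ be the empirical spectral law of $S_i$. Define $\hat\nu_{i,\lambda}$ by (3), with $m_i$ replaced by the Stieltjes transform of $(1-p/T_i)\delta_0+(p/T_i)\hat\mu_i$. These give estimates $\hat v$ and $\hat\theta$ that use only sample moments.

**Algorithm 1.** A test of $k=0$ against a CPC with profile $\ell$.

*Input:* The data, $\ell$, a level $\alpha$ and a degree $d\ge2$.

1. Compute the orthonormal polynomials $\hat\psi_{i1},\dots,\hat\psi_{id}$ of $\hat\mu_i$, of degrees $1,\dots,d$. If they do not exist, do not reject.
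2. Put $\hat g_i=\sum_{a=1}^d\hat\nu_{i,\ell_i}(\hat\psi_{ia})\hat\psi_{ia}$ and $W_d=\sum_{r=2}^dV_r(\hat g)/(2r)$.

*Output:* Reject if $W_d$ exceeds the $(1-\alpha)$-quantile of its rotation distribution.

**Theorem 2.**

1. *Under $P_0$, Algorithm 1 has level at most $\alpha$ for all dimensions, sample sizes, spectra and score laws.*
2. *Under Assumption A and $P_1$, with $\ell=\lambda_{\cdot1}$, its power converges to $\Phi(\sigma_d-z_\alpha)$ for a constant $\sigma_d>0$ that does not depend on the score law. As $d\to\infty$, $\sigma_d$ increases to the $\sigma$ of (5) if $\mathcal I_1<1$, and to $\infty$ if $\mathcal I_1\ge1$.*

Theorems 1 and 2 determine the best limiting power against $P_1$ for Gaussian data, including at the boundary $\mathcal I_1=1$.

### 3.3 *The number of CPCs and their eigenvalues are unknown*

Fix an enumeration $g^{(1)},g^{(2)},\dots$ of the $n$-tuples of nonconstant polynomials with rational coefficients. For candidate profiles $\ell^1,\dots,\ell^s$, put

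$$Z_{h,r}=\frac{V_r(g^{(h)})-e_r(g^{(h)})-\sum_{j\le s}\tau_r\{\hat\theta(g^{(h)},\ell^j)\}}{[2r\tau_r\{\hat v(g^{(h)})\}]^{1/2}}.$$

**Algorithm 2.** A sequential procedure for $k$.

*Input:* The data, the interval $[\lambda_-,\lambda_+]$, a level $\alpha$ and an integer $M\ge2$.

For $s=0,1,\dots$, accept $s$ if some $\ell^1,\dots,\ell^s\in[\lambda_-,\lambda_+]^n$ give $|Z_{h,r}|\le hr/\sqrt\alpha$ for all $h\le M$ and all even $r\le M$.

*Output:* The first accepted value $\hat k$, or $\infty$ if there is none.

**Theorem 3.** *Suppose Assumption A holds and each $H_i$ has at least three support points. Let $k^*=\#\{j\le k:\mathcal I_j>1\}$.*

1. *For every $M$, $\limsup_pP_k(\hat k>k)\le\alpha$.*
2. *For every $\varepsilon>0$ and all sufficiently large $M$, $\limsup_pP_k(\hat k<k^*)\le\varepsilon$.*

In particular, $k$ can be found with arbitrarily small error probability when all components are above the threshold. Their profiles need not be distinct.

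### 3.4 *Computational complexity*

The statistic $V_r(g)$ is the trace of the $r$th power of the block matrix with blocks $1\{i\ne l\}X_l$. Given the $S_i$, one evaluation of $W_d$ therefore takes $O(dn^3p^3)$ operations. A Monte Carlo $p$-value based on finitely many rotations keeps the finite-sample level. The search in Algorithm 2 has dimension $ns$, which does not grow with $p$.

## 4. Examples

**A common eigenvalue inside the spectrum.** Let $k=1$. Suppose all subjects have the same $c$ and the same nondegenerate $H$, and let the common eigenvalue be the mean of $H$. Given $\gamma_1$, the expected covariance matrix is then asymptotically a multiple of the identity. Nevertheless $I>0$, so $n\ge1/I$ subjects give power arbitrarily close to one. If $I=0.09$ and $\alpha=0.05$, the Gaussian envelope is about $0.21$ for ten subjects and $0.38$ for eleven. It equals one for twelve.

**White noise.** If $H_i=\delta_1$, the recurrence for the Marchenko–Pastur orthonormal polynomials gives $\nu_{i,\lambda}(\psi_{ia})=\{(\lambda-1)/\sqrt{c_i}\}^a$. Hence $I_i(\lambda)=\min\{1,(\lambda-1)^2/c_i\}$, and the threshold has the form found by Baharav et al. (2025). For identical subjects, (5) is the variance of Onatski et al. (2013) for the pooled sample, minus the sum of their variances for the separate samples.

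## 5. Discussion

Whether a CPC can be detected depends on a sum of one-subject informations. The rank of its eigenvalue plays no separate role. For Gaussian data and $k=1$, the likelihood ratio below the threshold is asymptotically a function of the cycle statistics alone.

Several restrictions remain. We keep $n$ and $k$ fixed and take the individual-specific eigenvectors to be uniform. For non-Gaussian scores, other tests may beat the Gaussian envelope. For $k\ge2$, we prove the power bound but do not claim that it is attained. Algorithm 1 is optimal at a specified profile. The value of $M$ needed in Theorem 3 depends on the parameters and is not quantified, and that theorem does not decide components with $\mathcal I_j=1$.

## Supporting Information

The positive constants $C$ and $\kappa$ may change from line to line. When only one subject is involved, we omit $i$.

### A. *Spectral measures for one subject*

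In the basis $(\Gamma,R)$, the matrix $S$ is $YY^\top$, where $Y=T^{-1/2}D^{1/2}(z_1,\dots,z_T)$. By Bai and Yin (1993), there are $0<x_-<x_+$ such that its spectrum lies in $\mathcal X=\{0\}\cup[x_-,x_+]$ with probability tending to one. By Silverstein and Choi (1995), $m$ extends continuously to $(0,\infty)$, where $\mu$ has density $\mathrm{Im}\,m/(\pi c)$.

**Lemma 1.**

(a) *For continuous $g$, $\Gamma^\top g(S)\Gamma\to\mathrm{diag}\{\nu_{\lambda_j}(g)\}_{j\le k}$ in probability.*

(b) *The map sending a polynomial $g$ to the function $\lambda\mapsto\nu_\lambda(g)$ is a degree-preserving linear bijection of the polynomials, and $\mu=\int\nu_t\,dH(t)$.*

*Proof.* Let $Y_1$ be the first $k$ rows of $Y$ and $Y_2$ the rest. The Schur complement formula gives

$$\Gamma^\top(S-z)^{-1}\Gamma=-z^{-1}\{\mathrm{Id}+Y_1(Y_2^\top Y_2-z)^{-1}Y_1^\top\}^{-1}.$$

Given $Y_2$, the quadratic forms on the right have variances $O(1/T)$. Their matrix of means converges to $m(z)\,\mathrm{diag}(\lambda_j)$, which proves (a).

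Expanding (3) at infinity shows that $\nu_\lambda(x^a)$ is monic of degree $a$ in $\lambda$. Integrating (3) against $H$ and using (2) gives the formula for $\mu$. ∎

Let $\psi_a$ be the orthonormal polynomials of $\mu$, and put $\chi^{(d)}(\lambda)=\sum_{a=1}^d\nu_\lambda(\psi_a)^2$. The measures are compactly supported, so $\chi^{(d)}\uparrow\chi$ by Parseval's identity, also when $\chi=\infty$. Lemma 1(b) has two further consequences:

- If $H\ne\delta_\lambda$, then $\chi^{(2)}(\lambda)>0$.
- If $H$ has at least three support points and $\lambda\ne\lambda'$, then $\delta_\lambda-H$ and $\delta_{\lambda'}-H$ are linearly independent. Hence so are $(\nu_\lambda(\psi_a))_{1\le a\le d}$ and $(\nu_{\lambda'}(\psi_a))_{1\le a\le d}$ for large $d$.

Define $J(\omega)=c\int t^2|t-\omega|^{-2}dH(t)\in(0,\infty]$.

**Lemma 2.** *If $I(\lambda)<1$, then $J(\lambda)>1$, and $f=d\nu_\lambda/d\mu$ has a positive continuous version on $\mathcal X$ satisfying (4).*

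*Proof.* With $\omega=-1/m(z)$, equation (2) gives

$$z=\omega+c\int\frac{t\omega}{\omega-t}\,dH(t),\qquad \mathrm{Im}\,z=\{1-J(\omega)\}\,\mathrm{Im}\,\omega. \tag{6}$$

Suppose $J(\lambda)\le1$. Take $\omega=\lambda+\mathrm iy$ with $0<y\le1$, and define $z$ by (6). Then $1-J(\omega)\ge J(\lambda)-J(\omega)\ge\kappa y^2$. So $z$ is bounded, $\mathrm{Im}\,z\ge\kappa y^3$, and $m(z)=-1/\omega$ by uniqueness.

For $r_y(x)=yx/(x-z)$, we have

$$|\nu_\lambda(r_y)|=\lambda,\qquad \mu(|r_y|^2)\le Cy^2\,\frac{\mathrm{Im}\,m(z)}{\mathrm{Im}\,z}\le C.$$

Let $y\to0$ along a sequence on which $z$ converges. Then $r_y\to0$ $\mu$-almost everywhere, and hence weakly in $L^2(\mu)$. This contradicts $f\in L^2(\mu)$, so $J(\lambda)>1$.

By (6) and Fatou's lemma, $-1/m(x)=\lambda$ would imply $J(\lambda)\le1$. Thus $1+\lambda m(x)\ne0$ for $x>0$, and Stieltjes inversion gives (4). If $c>1$, both measures have an atom at zero, with $\nu_\lambda\{0\}=1/\{1+\lambda m(0)\}$. If $c<1$, set $f(0)=1$. ∎

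### B. *Cycle statistics*

We use the following published results. Let $A_1,\dots,A_n$ be deterministic symmetric $N\times N$ matrices with trace zero, bounded norms, and convergent spectral laws of variances $v_i$. Conjugate them by independent uniform orthogonal matrices.

- The resulting matrices are asymptotically free. The expected trace of a word is $NQ_1+Q_0+O(1/N)$, where $Q_0,Q_1$ are fixed polynomials in the spectral moments and $Q_1$ is the free moment (Collins and Śniady, 2006). For a cycle, $Q_1=0$. Its expected trace therefore has a limit that depends only on the limiting spectral laws.
- The centred traces of cycles are jointly asymptotically Gaussian (Mingo and Popa, 2013). Cycles of different lengths have limiting covariance zero. For two cycles of length $r$, the covariance is $v_{i_1}\cdots v_{i_r}$ times the number of the $2r$ rotations and reflections that carry one to the other.

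**Proof of Proposition 1.** Condition on the scores. By passing to subsequences, we may assume that the limits of Section A, and those of the coefficients, hold almost surely. The cited results prove the claims for the rotation distribution and for $k=0$.

For $k\ge1$, decompose along $\Gamma$ and its complement:

$$X_i=\begin{pmatrix}a_i&b_i^\top\\ b_i&C_i\end{pmatrix},\qquad (b_i,C_i)=(O_ib_i^0,\ O_iC_i^0O_i^\top).$$

The $O_i$ are independent and uniform on the orthogonal group of dimension $N=p-k$. By Lemma 1, $a_i\to\mathrm{diag}\{\theta_i(g,\lambda_{\cdot j})\}_j$. Also $N^{-1}\mathrm{tr}\,C_i=O(1/N)$.

We claim that

$$b_i^\top C_{j_1}\cdots C_{j_s}b_l\xrightarrow{P}0 \tag{7}$$

whenever $s\ge0$ and consecutive entries of $(i,j_1,\dots,j_s,l)$ differ.

Some eigenvector of $C_i^0$ has inner products $O(N^{-1/2})$ with the columns of $b_i^0$. Reflection in this vector preserves $C_i^0$. So, with error $O(N^{-1/2})$, each $O_i$ may be taken uniform on $SO(N)$. The entries of (7) are $O(1)$-Lipschitz in the $O_i$, and the Poincaré inequality shows that their variances tend to zero. It remains to treat their means.

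If $i\ne l$, the symmetry $O_l\mapsto-O_l$ makes the mean zero. If $i=l$, the Weingarten formula shows that $E(C_{j_1}\cdots C_{j_s}\mid O_i)$ is a polynomial in $C_i$ of degree at most $s$, with deterministic coefficients. By asymptotic freeness, its normalized trace against each power of $C_i$ tends to zero. The limiting law of $C_i$ has infinite support unless $g_i$ is constant, in which case $b_i\to0$. Its moment matrices are therefore nonsingular, so the coefficients tend to zero. This proves (7).

Now expand the trace of a cycle in blocks. Every term but two contains a factor of the form (7), so

$$\mathrm{tr}(X_{i_1}\cdots X_{i_r})=\mathrm{tr}(a_{i_1}\cdots a_{i_r})+\mathrm{tr}(C_{i_1}\cdots C_{i_r})+o_P(1).$$

Centring the $C_i$ changes the last trace by $O(1/N)$ plus bounded multiples of normalized traces with one letter deleted. These tend to zero by freeness. The cited results apply to the centred matrices and give the same limiting mean and covariance as for the rotation distribution. The first trace gives the stated shift. ∎

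For $x\ge0$, we have $\tau_r(x)=\mathrm{tr}\,B(x)^r$, where $B(x)_{il}=1\{i\ne l\}\sqrt{x_ix_l}$. Let $\varrho(x)$ be the spectral radius of $B(x)$, which is also its largest eigenvalue. For even $r$,

$$\varrho(x)^r\le\tau_r(x)\le n\varrho(x)^r. \tag{8}$$

Since $\mathrm{Id}-B(x)=\mathrm{diag}(1+x_i)-\sqrt x\sqrt x^\top$, the sign of $\varrho(x)-1$ is that of $\sum_ix_i/(1+x_i)-1$. If $\varrho(x)<1$, then

$$\sum_{r\ge2}\frac{\tau_r(x)}{2r}=-\frac12\log\det\{\mathrm{Id}-B(x)\}=-\frac12\log\Big\{\prod_i(1+x_i)\Big(1-\sum_i\frac{x_i}{1+x_i}\Big)\Big\}. \tag{9}$$

**Proof of Theorem 2.** Under $P_0$, the rotation distribution is the conditional distribution given the sample eigenvalues. This proves part 1.

The coefficients of $\hat g_i$ converge to those of $g_i=\sum_{a=1}^d\nu_{i,\ell_i}(\psi_{ia})\psi_{ia}$. For this tuple, $v(g)=\theta(g,\ell)=\chi^{(d)}$. Put

$$\sigma_d^2=\sum_{r=2}^d\frac{\tau_r(\chi^{(d)})}{2r},\qquad \bar W_d=W_d-\sum_{r=2}^d\frac{e_r(\hat g)}{2r}.$$

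Proposition 1 gives

$$\bar W_d\xrightarrow{d}N(0,\sigma_d^2)\ \text{ under }P_0,\qquad \bar W_d\xrightarrow{d}N(\sigma_d^2,\sigma_d^2)\ \text{ under }P_1. \tag{10}$$

Its critical value converges to $\sigma_dz_\alpha$, which gives the power. If every $\chi_i$ is finite, the limit of $\sigma_d$ follows from monotone convergence, (8) and (9). If some $\chi_i=\infty$, then $\tau_2(\chi^{(d)})\to\infty$, since the other $\chi_l$ are positive. ∎

**Proof of Theorem 3.** At the true profiles, each $Z_{h,r}$ is asymptotically standard normal. Part 1 follows from Chebyshev's inequality and $\sum_h\sum_{r\text{ even}}(hr)^{-2}<1$.

Let $s<k^*$. Uniformly over candidate profiles, $Z_{h,r}$ equals its value at the true profiles plus $\Delta_{h,r}+o_P(1)$, where

$$\Delta_{h,r}=\frac{\sum_{j\le k}\tau_r\{\theta(g^{(h)},\lambda_{\cdot j})\}-\sum_{j\le s}\tau_r\{\theta(g^{(h)},\ell^j)\}}{[2r\tau_r\{v(g^{(h)})\}]^{1/2}}.$$

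Fix the candidates and cancel equal profiles in the two sums. What remains is a combination of distinct profiles with nonzero integer coefficients. At least one has total information above one.

Choose $d$ so large that this profile has $\varrho(\chi^{(d)})>1$, and that the linear independence of Section A holds wherever two remaining profiles differ. Let $\ell^*$ maximize $\varrho(\chi^{(d)})$ among the remaining profiles. Write $\chi^*=\chi^{(d)}(\ell^*)$, and let $g$ be its tuple from the previous proof. For any other remaining $\ell$,

$$|\theta_i(g,\ell)|\le\{\chi_i^*\chi_i^{(d)}(\ell_i)\}^{1/2},$$

with strict inequality for some $i$. Strict Perron–Frobenius monotonicity, followed by the Cauchy–Schwarz inequality for $\tau_r$, gives

$$\varrho\{|\theta(g,\ell)|\}<[\varrho(\chi^*)\varrho\{\chi^{(d)}(\ell)\}]^{1/2}\le\varrho\{\theta(g,\ell^*)\}.$$

Also $\varrho\{v(g)\}^{1/2}<\varrho\{\theta(g,\ell^*)\}$, because $\varrho(\chi^*)>1$. These strict comparisons with $\varrho\{\theta(g,\ell^*)\}$ persist for a nearby rational tuple $g^{(h)}$. By (8), $|\Delta_{h,r}|$ grows exponentially along even $r$.

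By continuity and compactness, there is thus an $M_0$ with the following property. For every $s<k^*$ and all candidates, some $h\le M_0$ and even $r\le M_0$ satisfy $|\Delta_{h,r}|>hr(\alpha^{-1/2}+\varepsilon^{-1/2})+1$. The bound used in part 1, with $\varepsilon$ in place of $\alpha$, completes the proof. ∎

### C. *Delocalization*

In Sections C and D the scores are Gaussian, $k=1$, $\lambda=\lambda_1$ and $I(\lambda)<1$. Let $x_j$ be the eigenvalues of $S$. If $p>T$, choose the eigenbasis of the kernel uniformly and regard it as part of the data. Write $w(u)$ for the coordinates of a unit vector $u$ in the eigenbasis.

The next proof adapts the leave-one-out method of Erdős et al. (2010). It needs no regularity of $H$.

**Lemma 3.** *Under $P_1$, $\sum_jw_j(\gamma_1)^6=O_P(p^{-2})$.*

*Proof.* Write $w=w(\gamma_1)$. Let the rows of $Y$ be $(\lambda_l/T)^{1/2}\xi_l^\top$, with $\xi_l$ standard normal. Put $G=Y^\top Y$, and let $G_l$ omit row $l$. For $\zeta=E+\mathrm i\eta$ with $E\in[x_-,x_+]$ and $1/p\le\eta\le2x_+$, define

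$$\tilde m=\frac{\mathrm{tr}(G-\zeta)^{-1}}T,\qquad M_l=\frac{\xi_l^\top(G_l-\zeta)^{-1}\xi_l}T,\qquad N(\zeta)=T\eta\,\mathrm{Im}\,\tilde m.$$

Thus $N(\zeta)$ is the sum of $\eta^2/|x-\zeta|^2$ over the eigenvalues $x$ of $G$. The rank-one inversion formula gives

$$\sum_j\frac{x_jw_j^2}{x_j-\zeta}=1-\frac1{1+\lambda M_1},\qquad 1+\zeta\tilde m=\frac1T\sum_l\Big(1-\frac1{1+\lambda_lM_l}\Big). \tag{11}$$

*Step 1: concentration.* Fix a small $\epsilon>0$. Call $l$ *good* if $|M_l-\tilde m|\le\epsilon\,\mathrm{Im}\,\tilde m$, and *bad* otherwise.

Replacing $G$ by $G_l$ changes $T\eta\tilde m$ by at most one. Given $G_l$, the variable $T\eta M_l$ is a weighted sum of independent $\chi^2_1$ variables. The weights have modulus at most one, and their squared moduli sum to a number $N_l$ with $|N_l-N|\le1$. Bernstein's inequality gives, for $L\ge L_0(\epsilon)$,

$$P(N\ge L,\ l\text{ bad})\le Ce^{-\kappa L}.$$

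The imaginary parts of the weights lie in $[0,1]$ and sum to $N_l$. If $N_l\ge10$, the Laplace transform of $T\eta\,\mathrm{Im}\,M_l/N_l$ at $t$ is at most $(1+t/5)^{-5}$. Hence $E\{(\mathrm{Im}\,\tilde m/\mathrm{Im}\,M_l)^2;N\ge L\}\le C$.

By the Cauchy–Schwarz and Markov inequalities, the following holds on $\{N\ge L\}$ outside an event of probability $Ce^{-\kappa L}$:

$$l=1\text{ is good},\qquad \frac1T\sum_{l\text{ bad}}\Big(1+\frac{\mathrm{Im}\,\tilde m}{\mathrm{Im}\,M_l}\Big)\le\epsilon. \tag{12}$$

*Step 2: for small $\epsilon$ and large $p$, (12) implies $|1+\lambda\tilde m|\ge\epsilon$.* Suppose not. Then there is a sequence of realizations satisfying (12) with $\epsilon\to0$, $p\to\infty$, $\tilde m\to-1/\lambda$ and $E\to E_0$. Take imaginary parts in the second identity of (11). Since $\mathrm{Re}\,\tilde m<0$,

$$\frac1T\sum_l\frac{\lambda_l}{|1+\lambda_lM_l|^2}\,\frac{\mathrm{Im}\,M_l}{\mathrm{Im}\,\tilde m}\le E. \tag{13}$$

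Keeping only the good indices and using lower semicontinuity gives

$$c\lambda^2\int\frac{t\,dH(t)}{(t-\lambda)^2}\le E_0.$$

In particular, $H\{\lambda\}=0$.

Consider the indices that are bad or have $|\lambda_l-\lambda|\le\delta$. By (12), (13) and the Cauchy–Schwarz inequality, they contribute at most $CH([\lambda-\delta,\lambda+\delta])^{1/2}+o(1)$ to $T^{-1}\sum_l|1+\lambda_lM_l|^{-1}$. We may therefore pass to the limit in the real part of the same identity:

$$1-\frac{E_0}\lambda=c\int\frac{t\,dH(t)}{t-\lambda}.$$

Since $t^2/(t-\lambda)^2=t/(t-\lambda)+\lambda t/(t-\lambda)^2$, the last two displays give $J(\lambda)\le1$. This contradicts Lemma 2.

*Step 3: counting.* Fix such an $\epsilon$. Because $|1+\lambda\tilde m|\ge\lambda\,\mathrm{Im}\,\tilde m$, condition (12) implies $|1+\lambda M_1|\ge\kappa\max(1,\mathrm{Im}\,\tilde m)$. The imaginary part of the first identity of (11) then gives

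$$w_j^2\le C\min\{N(\zeta)/p,\ \eta\}\quad\text{if }x_j\ge x_-\text{ and }|x_j-E|\le\eta. \tag{14}$$

Use the scales $\eta=2^s/p\le2x_+$, $s\ge0$, with an $\eta$-spaced grid of values $E$ at each scale. There are $O(p)$ grid points in all. Work on the event that the spectrum lies in $\mathcal X$, and let $L_0\le L\le T/2$.

Assign to each $x_j>0$ its nearest grid point at the smallest scale for which that point has $N\ge L$. Such a scale exists, since $N\ge T/2$ at the largest scale. If $s>0$, comparison with the previous scale gives $N\le CL$. If $s=0$, then $\eta=1/p$. In both cases (14) gives $pw_j^2\le CL$, unless (12) fails at the assigned point.

A grid point is assigned at most $2N(\zeta)$ eigenvalues. Integrating the tail bound of Step 1 gives $E\{N;\ N\ge L,\ (12)\text{ fails}\}\le Ce^{-\kappa L}$. So the expected number of $j$ with $x_j>0$ and $pw_j^2>CL$ is at most $Cpe^{-\kappa L}$. For $L>T/2$ this is trivial after enlarging $C$.

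Summing over $L$ proves the bound for the positive eigenvalues. If $c>1$, the kernel coordinates are uniform on a sphere of radius at most one and dimension proportional to $p$, so they satisfy it too. ∎

### D. *The likelihood of one subject*

Let $du$ be the uniform probability measure on the sphere. Let $L(u)$ be the density of one subject's data given $\gamma_1=u$, relative to its marginal law. Then $\int L(u)\,du=1$. Also $L$ is unchanged by sign changes of the coordinates $w_j(u)$. Put $\nu^u=\sum_jw_j(u)^2\delta_{x_j}$.

**Lemma 4.** *Uniformly over $\|S\|\le x_+$:*

(a) $|\log L(u)-\log L(v)|\le Cp\|u-v\|$;

(b) *$\log L(u)-\log L(v)=o(p)$ whenever the Wasserstein distance between $\nu^u$ and $\nu^v$ tends to zero.*

*Proof.* Up to a factor free of $u$, $L(u)$ is the average of $\exp\{-T\,\mathrm{tr}(SOD^{-1}O^\top)/2\}$ over orthogonal $O$ with first column $u$. The planar rotation taking $u$ to $v$ changes $S$ by $O(\|u-v\|)$ in trace norm. This proves (a).

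Let $a(u)$ be the decreasingly ordered eigenvalues of the compression of $S$ to $u^\perp$. Let $D'$ be $D$ without its first entry. Up to an additive constant,

$$\log L(u)=-\frac{T}{2\lambda}u^\top Su+\Psi\{a(u)\},\qquad \Psi(a)=\log E_O\exp\Big[-\frac T2\mathrm{tr}\{\mathrm{diag}(a)OD'^{-1}O^\top\}\Big].$$

The first term clearly satisfies (b). The function $\Psi$ is symmetric and convex, with partial derivatives bounded by $CT$. At an ordered vector its partial derivatives are therefore ordered. Integration along a segment and summation by parts give, for ordered $a,a'$,

$$|\Psi(a)-\Psi(a')|\le CT\max_j\Big|\sum_{l\le j}(a_l-a_l')\Big|\le CT\sup_{t\ge0}\Big|\sum_l(a_l-t)_+-\sum_l(a_l'-t)_+\Big|. \tag{15}$$

The second step uses $\sum_{l\le j}a_l=\min_{t\ge0}\{jt+\sum_l(a_l-t)_+\}$.

By interlacing, $\Xi_u(t)=\#\{x_j>t\}-\#\{a_l(u)>t\}$ takes values in $\{0,1\}$. For $a=a(u)$ and $a'=a(v)$, the supremum in (15) is $\sup_t|\int_t^{x_+}(\Xi_u-\Xi_v)|$. Cramer's rule gives the Markov–Krein identity

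$$\log\int\frac{d\nu^u(x)}{x+z}=-\log z-\int_0^{x_+}\frac{\Xi_u(t)}{t+z}\,dt,\qquad z>0.$$

The functions $1/(t+z)$ span a dense subspace of $L^1[0,x_+]$. Under the hypothesis of (b), $\Xi_u-\Xi_v$ thus tends to zero weak-$*$ in $L^\infty$. Its primitives are 1-Lipschitz, so they tend to zero uniformly. ∎

**Truncation.** Divide $\mathcal X$ into the cell $\{0\}$ and $O(1/\delta_p)$ intervals of length at most $\delta_p$. Let $p_b$ be the number of eigenvalues in cell $b$. Suppose the spectrum lies in $\mathcal X$ and $\sum_b|p_b/p-\mu(b)|\le\delta_p$. In that case put

$$\mathcal T=\Big\{u:\sum_b|\nu^u(b)-\nu_\lambda(b)|\le\delta_p\Big\},$$

and otherwise put $\mathcal T=\emptyset$. By Lemmas 1 and 2, we can let $\delta_p\to0$ so slowly that $\delta_p\ge1/\log p$ and $P_1(\gamma_1\in\mathcal T)\to1$. For a fixed $K$, define

$$\tilde L(u)=L(u)\,1\{u\in\mathcal T,\ \|w(u)\|_6\le Kp^{-1/3}\}.$$

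Define $\mathcal T^+$ and $\tilde L^+$ by doubling both tolerances on $u$. Let $Q^+$ be the subprobability measure $\tilde L^+(u)\tilde L^+(v)\,du\,dv\,dP_0$. Put

$$A_j=p\,|w_j(u)w_j(v)|,\qquad \beta=\mu(f^2)=\frac1{1-I(\lambda)}.$$

Let $\mathcal L$ be the law of $f(X)|\xi\xi'|$, where $X\sim\mu$ and $\xi,\xi'\sim N(0,1)$ are independent. It has a density and second moment $\beta$.

**Lemma 5.**

(a) *For each weak neighbourhood of $\mathcal L$, the empirical law of the $A_j$ lies outside it with $Q^+$-measure at most $e^{-\kappa p}$, for large $p$.*

(b) *For $0<t<1$, $Q^+(|u^\top v|\ge t)\le(1-t^2)^{p/(2\beta)}e^{o(p)}$.*

*Proof.* By Lemma 4(b) and $\int L=1$, we have $L\le e^{o(p)}/\mathrm{vol}(\mathcal T^+)$ on $\mathcal T^+$. It is therefore enough to prove both bounds, uniformly in the data, for independent uniform $u,v\in\mathcal T^+$.

Condition on their cell masses. Their directions within cells are then independent and uniform. Let $f_b$ be a value of $f$ on cell $b$. By continuity of $f$, $\sum_b|\nu^u(b)-f_bp_b/p|=o(1)$, and likewise for $v$.

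(a) Write $w(u)$ on cell $b$ as $\nu^u(b)^{1/2}\xi_b/\|\xi_b\|$, with $\xi$ standard normal. Its distance from the vector with blocks $(f_b/p)^{1/2}\xi_b$ is at most

$$o(1)+Cp^{-1/2}\Big\{\sum_b(\|\xi_b\|-\sqrt{p_b})^2\Big\}^{1/2}.$$

The square root is 1-Lipschitz in $\xi$ and has mean $O(\sqrt{\log p})$. So the distance exceeds any fixed constant with exponentially small probability. The same holds for $v$. By the Cauchy–Schwarz inequality, the $A_j$ are then close in mean absolute value to the independent variables $f_b|\xi_j\xi_j'|$. Hoeffding's inequality, applied to bounded Lipschitz functions of these, proves (a).

(b) Discard cells with $p_b\le\sqrt p$, whose total mass is $o(1)$. Let $\rho_b$ be the cosine of the angle between $u$ and $v$ in cell $b$, and put $\pi_b=p_b/p$. Then $u^\top v=\sum_b\pi_bf_b\rho_b+o(1)$. For $r\ge1$, Hölder's inequality gives

$$\Big|\sum_b\pi_bf_b\rho_b\Big|^{2r}\le\Big(\sum_b\pi_bf_b\Big)^{2r-2}\Big(\sum_b\pi_bf_b^2\Big)\sum_b\pi_b\rho_b^{2r}.$$

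The first two factors tend to $1$ and $\beta$. Put $\Upsilon(\rho)=-\frac12\log(1-\rho^2)=\sum_r\rho^{2r}/(2r)$. Summing over $r$ shows that $|u^\top v|\ge t$ implies

$$\sum_b(p_b-1)\Upsilon(\rho_b)\ge p\{\Upsilon(t)/\beta-o(1)\}.$$

Since $1-\rho_b^2\sim\mathrm{Beta}\{(p_b-1)/2,1/2\}$, each summand is stochastically smaller than a standard exponential variable. There are $O(\log p)$ independent summands, which proves (b). ∎

Let $F_0$ be the density of $u^\top v$ under $du\,dv$:

$$F_0(q)=\{1+o(1)\}\sqrt{\frac p{2\pi}}\,(1-q^2)^{(p-3)/2}.$$

For $u^\top v=q$, put $F(q)=F_0(q)E_0\{\tilde L(u)\tilde L(v)\}$. This is well defined by rotation invariance. Define $F^+$ in the same way from $\tilde L^+$; it is the density of $u^\top v$ under $Q^+$. The next lemma uses Fourier smoothing as in Stone (1965).

**Lemma 6.**

(a) *For $0<q_0<q_1<1$, uniformly on $q_0\le|q|\le q_1$, $F(q)\le(1-q^2)^{p/(2\beta)}e^{o(p)}$.*

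(b) *For each small $\epsilon>0$ there is $q_0>0$ such that, for large $p$ and $|q|\le q_0$,*

$$F(q)\le(1+C\epsilon)\sqrt{\frac p{2\pi\beta}}\,\exp\Big\{-\frac{pq^2}{2(1+\epsilon)\beta}\Big\},$$

*where $C$ does not depend on $\epsilon$.*

*Proof.* For $|q|\le q_1$ and $|x|\le1$, we can change $u^\top v$ from $q$ to $q+x/p$ by moving $v$ a distance $O(|x|/p)$. This move stays within the doubled tolerances. Lemma 4(a) and the formula for $F_0$ give

$$F(q)\le e^{C|x|}F^+(q+x/p). \tag{16}$$

Integration in $x$ gives $F(q)\le Cp\,Q^+(|u^\top v|\ge|q|)$. Part (a) follows from Lemma 5(b), which is uniform on compact intervals by monotonicity.

For (b), take a Fejér probability density $\phi$ with mass at least $1-\epsilon$ on $[-\epsilon,\epsilon]$. Its Fourier transform is supported in some interval $[-t_1,t_1]$. Put $U=p\,u^\top v-pq$ and $s=q/\{(1+\epsilon)\beta\}$. By (16) with $q_1=1/2$,

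$$F(q)\le(1+C\epsilon)\,p\int\phi(U)e^{sU}1\{|U|\le\epsilon\}\,dQ^+. \tag{17}$$

The truncation gives $p^{-1}\sum_jA_j^3\le(2K)^6$, so the $A_j^2$ are uniformly integrable. Recall that $\mathcal L$ has a density and second moment $\beta$. We can therefore choose a weak neighbourhood of $\mathcal L$ and constants $s_0,t_0,\kappa>0$ with the following property. If the empirical law of the $A_j$ lies in the neighbourhood and $|s|\le s_0$, then

$$\frac1p\sum_jA_j^2\le(1+\epsilon)\beta,\qquad \frac1p\sum_j\frac{\sin^2(tA_j)}{\cosh^2(sA_j)}\ge\begin{cases}(1-\epsilon)\beta t^2,&|t|\le t_0,\\ \kappa,&t_0\le|t|\le t_1.\end{cases} \tag{18}$$

By Lemma 5(a), the complementary event contributes $O(pe^{-\kappa' p})$ to (17), for some $\kappa'>0$. This is negligible compared with the claimed bound if $q_0^2<\kappa'$. We also take $q_0\le\min(s_0,1/2)$.

Under $Q^+$, given the data and the $A_j$, the variable $p\,u^\top v$ is $\sum_j\pm A_j$ with independent fair signs. This is the exact sign symmetry of $\tilde L^+$. Fourier inversion gives

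$$E_\pm\{\phi(U)e^{sU}\}\le\frac{e^{-spq}}{2\pi}\int_{-t_1}^{t_1}\prod_j|\cosh\{(s+\mathrm it)A_j\}|\,dt.$$

Since $|\cosh(x+\mathrm iy)|^2=\cosh^2x-\sin^2y$, the product is at most

$$\exp\Big\{\frac{s^2}2\sum_jA_j^2-\frac12\sum_j\frac{\sin^2(tA_j)}{\cosh^2(sA_j)}\Big\}.$$

By (18), the conditional expectation is at most

$$\{1+o(1)\}\{2\pi(1-\epsilon)\beta p\}^{-1/2}\exp\Big\{-\frac{pq^2}{2(1+\epsilon)\beta}\Big\}.$$

Substitution in (17) proves (b). ∎

### E. *Proof of Theorem 1*

First let $k=1$. Since $\mathcal I_1<1$, Sections C and D apply to every subject. The likelihood ratio and its truncation are

$$\Lambda=\int\prod_iL_i(u)\,du,\qquad \tilde\Lambda=\int\prod_i\tilde L_i(u)\,du.$$

The quantity $E_0(\Lambda-\tilde\Lambda)$ is the $P_1$-probability that $\gamma_1$ violates a truncation. By Lemma 3, its upper limit $\varepsilon_K$ tends to zero as $K\to\infty$.

*The second moment.* The subjects are independent under $P_0$, so

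$$E_0\tilde\Lambda^2=\int_{-1}^1F_0(q)^{1-n}\prod_iF_i(q)\,dq.$$

Note that $\sum_i\beta_i^{-1}-(n-1)=1-\mathcal I_1>0$. We divide the integral into three ranges.

1. Lemma 4(a) gives $\tilde L_i\le e^{Cp}$, so the integrand is at most $e^{Cp}F_0(q)$. The range $|q|>q_1$ is thus negligible if $q_1$ is close enough to one.
2. On $q_0\le|q|\le q_1$, Lemma 6(a) bounds the integrand by $(1-q^2)^{p(1-\mathcal I_1)/2}e^{o(p)}$. This range is also negligible.
3. On $|q|\le q_0$, with $q_0^2\le\epsilon$, Lemma 6(b) bounds it by
$$(1+C\epsilon)\sqrt{\frac p{2\pi}}\,\prod_i\beta_i^{-1/2}\exp\Big\{-\frac{pq^2}2(1-\mathcal I_1-C\epsilon)\Big\}.$$

Integrating and letting $\epsilon\to0$ gives, for every $K$,

$$\limsup_pE_0\tilde\Lambda^2\le\Big\{(1-\mathcal I_1)\prod_i\beta_i\Big\}^{-1/2}=e^{\sigma^2}. \tag{19}$$

*Identification of the limit.* Put $G_d=\exp(\bar W_d-\sigma_d^2/2)$ and $G_{d,M}=\min(G_d,M)$. Then

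$$E_0(\tilde\Lambda-G_{d,M})^2\le E_0\tilde\Lambda^2-2E_1G_{d,M}+E_0G_{d,M}^2+2ME_0(\Lambda-\tilde\Lambda).$$

By (10), both $E_1G_{d,M}$ and $E_0G_{d,M}^2$ tend to $e^{\sigma_d^2}$ as $p\to\infty$ and then $M\to\infty$. Let $p$, then $K$, then $M$ tend to infinity. By (19),

$$\limsup_{M\to\infty}\limsup_{p\to\infty}E_0|\Lambda-G_{d,M}|\le(e^{\sigma^2}-e^{\sigma_d^2})^{1/2}.$$

The right side tends to zero as $d\to\infty$, by Theorem 2. Hence $\Lambda-G_d\to0$ in $P_0$-probability as $p\to\infty$ and then $d\to\infty$. With (10), this proves part 1.

The limit of $\Lambda$ is positive and has mean one. Le Cam's first and third lemmas give mutual contiguity, and $\log\Lambda\to N(\sigma^2/2,\sigma^2)$ under $P_1$. The Neyman–Pearson lemma then gives the power bound $\Phi(\sigma-z_\alpha)$.

For general $k$, reveal $\gamma_1,\dots,\gamma_{k-1}$. The Gaussian coordinates along these vectors have the same law under $P_{k-1}$ and $P_k$, and they are independent of the other coordinates. The other coordinates form the problem just solved, in dimension $p-k+1$, with the same $c_i$ and $H_i$. Mutual contiguity and the power bound therefore hold with this extra information, and both are preserved when it is discarded. ∎
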